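# Information deadlines of polyhedral risk measures

Claude

*Autonomous unpublished manuscript*

We determine which information a given multiperiod polyhedral risk measure depends on. Under complete recourse and dual feasibility, its dual polytopes assign to each period $t$ a *deadline* $a(t)<t$, the last date at which advance news about period $t$ can lower the risk. The deadlines define a filtration distance for which we prove a stability estimate and a converse. For every enlargement of a conditionally atomless filtration, the distance agrees, up to constant factors, with the largest reduction of risk per unit supremum norm of the evaluated process. For $J$ periods this leaves exactly $\frac1{J+1}\binom{2J}{J}$ types of information dependence, each represented by a sum of expected conditional Average Values-at-Risk. No filtration distance is needed if and only if the reduced dual polytopes form a tower of possibly degenerate Klee–Minty cubes, each projecting onto the next.

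**Keywords:** multistage stochastic programming; polyhedral risk measures; filtration distance; value of information; deformed products

**AMS Subject Classifications:** 90C15; 90C31; 91G70; 52B11

## 1. Introduction

The risk of a random process may depend on when its outcomes become known, since early knowledge allows precautions. Let $\mathbb F=(\mathcal F_0,\dots,\mathcal F_J)$ be a filtration, always with trivial $\mathcal F_0$, and let $z=(z_1,\dots,z_J)$ with $z_j\in L_1(\mathcal F_j;\mathbb R^{d_j})$. We study functionals of the form

$$
\rho(z,\mathbb F)=\inf\left\{\mathbb E\sum_{j=0}^J\langle c_j,y_j\rangle\ \middle|\ 
\begin{array}{l}
y_j\in L_1(\mathcal F_j),\ y_j\in Y_j\ \text{a.s.}\quad(j=0,\dots,J),\\
\sum_{i=0}^jW_{j,i}\,y_i=z_j\ \text{a.s.}\quad(j=1,\dots,J)
\end{array}\right\}. \tag{1}
$$

The vectors $c_j$ and matrices $W_{j,i}$ are deterministic, $Y_0$ is a non-empty polyhedron, and $Y_1,\dots,Y_J$ are polyhedral cones. For $d_1=\dots=d_J=1$ these are the polyhedral risk measures of Eichhorn and Römisch [8]. Larger dimensions cover linear multistage programs with random right-hand sides.

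In [9, Proposition 3.1], Eichhorn and Römisch bound the change of $\rho$ by a norm distance of the processes plus a filtration distance of the kind introduced in [11]. That distance has a term for every intermediate date. Yet some of their examples ignore the filtration, while others are designed to respond to it. This suggests a question: *which part of the filtration does one fixed polyhedral risk measure respond to, and what is the right filtration distance for it?*

Later stability theory provides upper bounds for whole classes of problems. These use the nested distance [15,16] or causal transport [1], or they assume regularity of the conditional distributions [14,20]. The closest converse we know is in [3], where the values of all optimal stopping problems together are shown to determine the topology of the nested distance. Information monotonicity of risk functionals is studied in [17], and time-consistent risk measures invariant under the nested distribution are described in [4]. For a fixed distribution, [12] characterizes a vanishing value of perfect information through optimal multipliers. Forecast horizons in deterministic planning [10] are related in spirit. We are not aware of an earlier two-sided estimate for each individual functional (1), or of a classification of their information dependence.

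Our answer is expressed through the *innovations* of period $t$,

$$
\mathcal I_t(\mathbb F)=\{\eta\in L_\infty(\mathcal F_t;\mathbb R):\ |\eta|\le1,\ \mathbb E[\eta|\mathcal F_{t-1}]=0\}.
$$

For an integer-valued function $a$ with $0\le a(t)<t$ and a second filtration $\mathbb G$, set

$$
D_a(\mathbb F,\mathbb G)=\sum_{t=1}^J\ \sup_{\eta\in\mathcal I_t(\mathbb F)}\big\|\mathbb E[\eta\,|\,\mathcal F_{a(t)}\vee\mathcal G_{a(t)}]\big\|_1. \tag{2}
$$

This directed distance measures how well $\mathbb G$ predicts the innovations of period $t$ at date $a(t)$. Terms with $a(t)=0$ vanish. For $\mathbb F\subseteq\mathbb G$ we compare it with the worst-case value of the additional information,

$$
V_\rho(\mathbb F,\mathbb G)=\sup\left\{\frac{\rho(z,\mathbb F)-\rho(z,\mathbb G)}{\|z\|_\infty}:\ z\ \text{is }\mathbb F\text{-adapted},\ 0<\|z\|_\infty<\infty\right\}.
$$

In Section 2, assuming complete recourse and dual feasibility, we construct a function $a$ from the data of (1). Section 3 proves stability with respect to $D_a$ for arbitrary filtrations. Section 4 proves the converse, so that

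$$
C^{-1}D_a(\mathbb F,\mathbb G)\le V_\rho(\mathbb F,\mathbb G)\le C\,D_a(\mathbb F,\mathbb G)
$$

for every enlargement $\mathbb G$ of a conditionally atomless $\mathbb F$. The classification follows from this estimate. Section 5 draws conclusions for scenario trees.

## 2. Polyhedral risk measures and their deadlines

For processes we use $\|z\|_p=\max_j\|z_j\|_p$. For a polytope $P$, $\operatorname{ri}P$ is its relative interior and $\operatorname{lin}P=\operatorname{span}(P-P)$. A polytope counts as a face of itself. The letter $C$ denotes varying constants that depend only on the data of (1).

Let $U_j=\mathbb R^{d_j}\times\dots\times\mathbb R^{d_J}$ and $U_0=U_1$. The map $\pi_t$ deletes all blocks with index less than $t$. For $j\ge1$ put

$$
\mathcal D_j=\Big\{u\in U_j:\Big\langle c_j+\sum_{t\ge j}W_{t,j}^\top u_t,\,y\Big\rangle\ge0\ \ \forall y\in Y_j\Big\},\qquad
\hat K_j=\{u\in U_j:\pi_iu\in\mathcal D_i\ \ \forall i\ge j\},
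$$

and let

$$
g(u)=\inf_{y\in Y_0}\Big\langle c_0+\sum_{t\ge1}W_{t,0}^\top u_t,\,y\Big\rangle,\qquad K_0=\{u\in\hat K_1:g(u)>-\infty\}.
$$

The following conditions are assumed throughout.

**(A1)** *Complete recourse:* $W_{j,j}Y_j=\mathbb R^{d_j}$ for $j=1,\dots,J$.

**(A2)** *Dual feasibility:* $K_0\ne\emptyset$.

They follow from the conditions of the same names in [9]. If a recession direction of $\hat K_j$ had a last non-zero block $u_i$, then $\langle u_i,W_{i,i}y\rangle\ge0$ on $Y_i$, contrary to (A1). Thus $K_0$ and all $\hat K_j$ are polytopes. The polyhedral function $g$ is continuous on $K_0$.

We next apply facial reduction (cf. [6]). Fix $\bar u\in\operatorname{ri}K_0$ and let $K_j$ be the face of $\hat K_j$ with $\pi_j\bar u\in\operatorname{ri}K_j$. It is the smallest face containing $\pi_jK_0$, so it does not depend on $\bar u$. A face that contains a relative interior point of a convex subset contains the whole subset. Hence $\pi_jK_{j-1}\subseteq K_j$. We call the $K_j$ the *reduced dual polytopes*.

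A *chain* for $\mathbb F$ is an adapted sequence $X=(X_0,\dots,X_J)$ with

$$
X_j\in K_j\ \text{a.s.}\quad(j\ge0),\qquad \mathbb E[X_j|\mathcal F_{j-1}]=\pi_jX_{j-1}\quad(j\ge1).
$$

Its *multiplier* $\lambda$ consists of the leading blocks $\lambda_j=(X_j)_j$. Thus $X_j=\mathbb E[\pi_j\lambda|\mathcal F_j]$. In the scalar case, the next lemma restates the dual representation of [8]; see [9, (7)].

**Lemma 2.1** *For every integrable adapted $z$,*

$$
\rho(z,\mathbb F)=\sup\Big\{g(X_0)-\sum_{j=1}^J\mathbb E\langle\lambda_j,z_j\rangle:\ X\ \text{is a chain for }\mathbb F\Big\}. \tag{3}
$$

*In particular, $\rho(\cdot,\mathbb F)$ is finite and $L_1$-Lipschitz, uniformly in $\mathbb F$.*

*Proof* The Lagrangian dual of (1) ranges over bounded adapted $\lambda$ with $g(\mathbb E\lambda)>-\infty$ and $\mathbb E[\pi_j\lambda|\mathcal F_j]\in\mathcal D_j$. Backward induction places these conditional expectations in $\hat K_j$, so $\mathbb E\lambda\in K_0$. Their means then lie in the faces $K_j$, and hence so do their values. Thus (3) is the Lagrangian dual. This proves "$\ge$", and linear programming duality gives equality for finite $\sigma$-fields.

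Let $z$ be simple. For each finite subfiltration to which $z$ is adapted, choose an optimal multiplier. Its objective value is at least $\rho(z,\mathbb F)$. This bounded net has a weak $L_2$ cluster point $\lambda$, which is adapted. For every $A\in\mathcal F_j$ of positive probability, the condition $\mathbb E[\pi_j\lambda|A]\in K_j$ holds eventually along the net and passes to the limit. So $\lambda$ is the multiplier of a chain with value at least $\rho(z,\mathbb F)$.

Both sides of (3) are $L_1$-Lipschitz. For the right side this follows from boundedness of the $K_j$. For the left side, (A1) lets us correct a feasible $y$ stage by stage, adding elements of $Y_j$ whose norms are at most a constant times the residual. Density completes the proof. ■

**Definition 2.2** For $1\le j<J$, a face $\Phi$ of $K_j$ is *inner* if $\pi_{j+1}\Phi$ meets $\operatorname{ri}K_{j+1}$. Set

$$
H_j=\bigcap_{\Phi\ \text{inner}}\pi_{j+1}(\operatorname{lin}\Phi).
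$$

For $1\le i\le t\le J$, let $N_{i,t}$ be the span of those edge directions $e$ of $K_i$ for which $\pi_te\ne0$. The *deadline* of period $t$ is

$$
a(t)=\max\{j:\ 1\le j<t,\ N_{j+1,t}\not\subseteq H_j\},\qquad\max\emptyset:=0. \tag{4}
$$

Informally, $H_j$ contains the changes of expected future multipliers that date $j$ can absorb, and $N_{j+1,t}$ contains changes that news about period $t$ can force.

If $j<s<t$, then $N_{j+1,t}\subseteq N_{j+1,s}$. Therefore $a$ is *non-crossing*:

$$
a(t)<s<t\quad\Longrightarrow\quad a(s)\ge a(t). \tag{5}
$$

**Example 2.3** Fix $\alpha\in(0,1)$ and integers $0\le b(t)<t$. For scalar $z_t$, consider the average of expected conditional Average Values-at-Risk

$$
\rho^b(z,\mathbb F)=\frac1J\sum_{t=1}^J\ \inf_{y\in L_1(\mathcal F_{b(t)})}\mathbb E\Big[y+\frac1\alpha(z_t+y)^-\Big].
$$

Splitting $z_t+y$ into positive and negative parts gives the form (1), with $K_0=\{(1/J,\dots,1/J)\}$ and

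$$
K_j=\{u\in U_j:\ 0\le u_s\le1/(J\alpha)\ \text{for }s\ge j,\quad u_s=1/J\ \text{if }b(s)\ge j\}.
$$

An inner face of this box fixes no free coordinate other than $u_j$. With unit vectors $e_s$, we obtain

$$
H_j=\operatorname{span}\{e_s:s>j,\ b(s)<j\},\qquad N_{j+1,t}=\operatorname{span}\{e_s:s\ge t,\ b(s)\le j\}.
$$

Hence $a(t)=\max\{b(s):s\ge t,\ b(s)<t\}$. In particular, $a=b$ whenever $b$ is non-crossing.

**Example 2.4** Consider $\rho_1,\dots,\rho_4$ from [9, Tables 1 and 2], with levels $\alpha_j\in(0,\frac12)$, and put $\gamma_j=1/(J\alpha_j)$. In each case we may take $\bar u=(1/J,\dots,1/J)$, and $K_j=\hat K_j$.

(i) For $\rho_1$ and $\rho_2$ we have $K_j=\prod_{i\ge j}[0,\gamma_i]$, so $a\equiv0$.

(ii) For $\rho_3$ we have $K_J=[0,\gamma_J]$ and

$$
K_j=\{u:\ \pi_{j+1}u\in K_{j+1},\ 0\le u_j\le\gamma_j-u_{j+1}\}.
$$

The only possible inner face with a lower-dimensional projection is $\{u_j=0,\ u_{j+1}=\gamma_j\}$. It is inner exactly when $\gamma_j<\gamma_{j+1}$. In that case $H_j=\{h:h_{j+1}=0\}$, and otherwise $H_j=U_{j+1}$. Thus $a\equiv0$ if and only if $\alpha_1\le\dots\le\alpha_J$.

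For $J=3$ and $\alpha_1>\alpha_2=\alpha_3$, the edge direction $(1,-1)$ of $K_2$ gives $a=(0,1,1)$. Period 3 then has deadline 1, although no constraint of (1) contains both $y_1$ and $z_3$.

(iii) For $\rho_4$, $K_j$ is the segment $\{s(1,\dots,1):0\le s\le\min_{i\ge j}\gamma_i\}$. Therefore $a(t)$ is the largest $j<t$ with $\alpha_j>\max_{i>j}\alpha_i$, or $0$ if there is none.

(iv) The functional of Pflug and Ruszczyński [18], called $\rho_5$ in [9], has the boxes of Example 2.3 with $b(t)=t-1$, up to an affine change of each coordinate; cf. [9, Example 4.4]. Hence $a(t)=t-1$.

## 3. Stability of polyhedral risk measures

We will convert a chain for one filtration into a chain for a larger one. This requires lifting displacements from $K_{j+1}$ to $K_j$. The lifts come from the coherent sections of fibre polytope theory [5], whose elementary properties we recall.

Let $P$ be a polytope and $\pi$ a surjective linear map defined on its ambient space. Call a linear functional $f$ *generic* if it does not vanish identically on any non-zero space $\operatorname{lin}\Phi\cap\ker\pi$, where $\Phi$ is a face of $P$. The non-generic functionals form a finite union of proper subspaces.

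A generic $f$ has a unique maximizer $\sigma_f(w)$ on each fibre $P\cap\pi^{-1}(w)$, $w\in\pi P$. Otherwise the smallest face containing the midpoint of two maximizers would violate genericity. If a relative interior point of a face maximizes $f$ on its fibre, then every point of that face does so on its own fibre. The image of $\sigma_f$ is therefore a union of faces, whose projections subdivide $\pi P$ into cells on which $\sigma_f$ is affine.

In particular, there are only finitely many maps $\sigma_f$. We call them *extreme sections*. Every vertex of a fibre is a value of an extreme section. The sets $\Gamma_\sigma=\{f\ \text{generic}:\sigma_f=\sigma\}$ partition the open set of generic functionals into finitely many relatively closed parts, so they are open. They are invariant under addition of functionals $\pi^\top f'$.

**Lemma 3.1** *Let $1\le j<J$ and $\pi=\pi_{j+1}$. For each extreme section $\sigma$ of $\pi:K_j\to\pi K_j$ there is a linear right inverse $T_\sigma:U_{j+1}\to U_j$ of $\pi$ with the following property. If $w\in\pi K_j$, $h\in H_j$ and $w+h\in K_{j+1}$, then*

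$$
w+h\in\pi K_j\qquad\text{and}\qquad\sigma(w+h)=\sigma(w)+T_\sigma h. \tag{6}
$$

*Proof* Since $\pi K_j$ meets $\operatorname{ri}K_{j+1}$, we have $\operatorname{ri}\pi K_j\subseteq\operatorname{ri}K_{j+1}$. Moreover $K_j$ is inner, so $H_j\subseteq\operatorname{lin}\pi K_j$. We may assume $\dim\pi K_j>0$, since otherwise $H_j=\{0\}$.

Suppose that $w\in\operatorname{ri}\pi K_j$ and $w+h\notin\pi K_j$. The segment $[w,w+h]$ leaves $\pi K_j$ before its endpoint, through a facet not parallel to $h$. The exit point lies in $\operatorname{ri}K_{j+1}$. So the preimage of that facet in $K_j$ is inner, contradicting $h\in H_j$. For general $w$, take $\bar w\in\operatorname{ri}\pi K_j$, apply this to $(1-\varepsilon)w+\varepsilon\bar w$ and $(1-\varepsilon)h$, and let $\varepsilon\downarrow0$.

Now consider two maximal cells of $\sigma$ with a common facet. That facet meets $\operatorname{ri}\pi K_j$, so it is the projection of an inner face and is parallel to $H_j$. The linear parts of $\sigma$ on the two cells therefore agree on $H_j$. Any two maximal cells are connected through common facets, so all these linear parts have the same restriction to $H_j$. Extend it to a right inverse $T_\sigma$. Summing the increments of $\sigma$ along $[w,w+h]$ gives (6). ■

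For a linear map $\tau$ on a polytope $Q$, put

$$
\psi_Q(f,v)=\sup\{\langle f,w\rangle:\ w\in Q,\ \tau w=v\}.
$$

Call $\tau:Q\to R$ a *bundle* if $\tau Q=R$ and every $\psi_Q(f,\cdot)$ is affine on $R$. Its gradient $\beta_Q(f)\in\operatorname{lin}R$ then depends continuously on $f$. We need three properties of bundles.

**(B1)** *Faces are mapped onto faces.* Indeed, the face on which $f$ is maximal is mapped onto the set of maximizers of the affine function $\psi_Q(f,\cdot)$.

**(B2)** *Extreme sections are affine, and the ranges of their linear parts are spanned by edge directions $e$ of $Q$ with $\tau e\ne0$.* Affinity holds because convex combinations of fibre maximizers are again fibre maximizers. The image of the section is then a convex union of faces, hence a face, and $\tau$ is injective on it. We call these linear parts $S:\operatorname{lin}R\to\operatorname{lin}Q$ the *slopes* of the bundle.

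**(B3)** *If $\ell$ is orthogonal to the ranges of all slopes, then $\beta_Q(f+\ell)=\beta_Q(f)$ for all $f$.* To see this, note that $\beta_Q(f)=S^\top f$ on $\Gamma_\sigma$, where $S$ is the slope of $\sigma$. For generic $f$, the line $f+\mathbb R\ell$ has only finitely many non-generic points. Along this line $\beta_Q$ is continuous, and locally constant off those points, hence constant. Density gives the claim for all $f$.

The next proposition shows that, after the deadline, repeated lifting stays within the edge spaces of Definition 2.2.

**Proposition 3.2** *Let $a(t)<i\le t$. Then $\pi_t:K_i\to K_t$ is a bundle. For any extreme sections $\sigma_k$ of $\pi_{k+1}$ on $K_k$, $i\le k<t$, the restriction of $T_{\sigma_i}\cdots T_{\sigma_{t-1}}$ to $\operatorname{lin}K_t$ is a slope of this bundle. In particular,*

$$
T_{\sigma_i}\cdots T_{\sigma_{t-1}}(\operatorname{lin}K_t)\subseteq N_{i,t}. \tag{7}
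$$

*Proof* We use downward induction on $i$. For $i=t$, both the projection and the empty product are the identity.

Let $a(t)<i<t$, and write $P=K_i$, $Q=K_{i+1}$, $H=H_i$, $\pi=\pi_{i+1}$. The functions $\psi_P$ and $\psi_Q$ refer to $\pi_t$. By induction, $Q\to K_t$ is a bundle. By (B2) and (4), the ranges of its slopes lie in $N_{i+1,t}\subseteq H$.

Fix an extreme section $\sigma$ of $\pi$ on $P$, put $T=T_\sigma$, and let $f\in\Gamma_\sigma$. By Lemma 3.1, $\pi P$ is the union of the slices $Q\cap(y+H)$ with $y\in\pi P$. On such a slice,

$$
\langle f,\sigma(w)\rangle=\langle f,\sigma(y)-Ty\rangle+\langle T^\top f,w\rangle.
$$

Dualizing the constraint $w-y\in H$ gives, for $v\in K_t$,

$$
\psi_P(f,v)=\sup_{y\in\pi P}\Big\{\langle f,\sigma(y)-Ty\rangle+\inf_{\ell\in H^\perp}\big[\psi_Q(T^\top f+\ell,v)-\langle\ell,y\rangle\big]\Big\},
$$

where empty fibres give the value $-\infty$. By (B3), all expressions in square brackets have the same gradient in $v$. Hence

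$$
\psi_P(f,v')=\psi_P(f,v)+\langle\beta_Q(T^\top f),v'-v\rangle\qquad(v,v'\in K_t).
$$

One fibre of $P$ is non-empty, so all are. Since generic functionals are dense, $P\to K_t$ is a bundle. Moreover $\beta_P(f)=\beta_Q(T^\top f)$ on $\Gamma_\sigma$.

Let $S$ be the slope of an extreme section $\sigma'$ of $Q\to K_t$. The open set $\{f\in\Gamma_\sigma:T^\top f\in\Gamma_{\sigma'}\}$ is non-empty, because $T^\top(f+\pi^\top f')=T^\top f+f'$. On this set, $\beta_P(f)=(TS)^\top f$. On some non-empty open subset we also have $\beta_P(f)=S'^\top f$ for a slope $S'$ of $P\to K_t$. Thus $TS=S'$, which completes the induction. Inclusion (7) follows from (B2). ■

We will use Hoffman's bound [13]: for every matrix $M$ there is a constant $C_M$ such that

$$
\operatorname{dist}(x,\{x':Mx'\le b\})\le C_M|(Mx-b)^+|
$$

for all $x$ and all $b$ for which the set is non-empty. All selections below are measurable, since they can be taken as nearest points.

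**Lemma 3.3** *For each polytope $K$ there is a constant $C_K$ with the following property. Let $\mathcal A\subseteq\mathcal B$ be $\sigma$-fields, and let $Z$ and $m$ be $K$-valued and measurable with respect to $\mathcal B$ and $\mathcal A$, respectively. Then some $\mathcal B$-measurable, $K$-valued $Z'$ satisfies*

$$
\mathbb E[Z'|\mathcal A]=m,\qquad\|Z'-Z\|_1\le C_K\|m-\mathbb E[Z|\mathcal A]\|_1.
$$

*Proof* Write $Z=\sum_k\theta_kv_k$, with the vertices $v_k$ of $K$ and $\mathcal B$-measurable convex weights. Let $q=\mathbb E[\theta|\mathcal A]$. Hoffman's bound yields $\mathcal A$-measurable convex weights $q'$ with $\sum_kq'_kv_k=m$ such that $\kappa=\sum_k(q_k-q_k')^+$ is at most a constant times $|m-\mathbb E[Z|\mathcal A]|$. With $0/0=0$, set

$$
r_k=\frac{(q_k-q'_k)^+}{q_k},\qquad\theta'_k=(1-r_k)\theta_k+\frac{(q'_k-q_k)^+}{\kappa}\sum_lr_l\theta_l.
$$

The $\theta'_k$ are convex weights, $\mathbb E[\theta'|\mathcal A]=q'$, and $\mathbb E[\sum_k|\theta'_k-\theta_k|\,|\mathcal A]\le2\kappa$. Take $Z'=\sum_k\theta_k'v_k$. ■

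**Theorem 3.4** *Let $\rho$ satisfy* (A1) *and* (A2), *with deadlines $a$. There is a constant $C$ such that*

$$
\rho(z,\mathbb F)-\rho(\tilde z,\mathbb G)\le C\Big(\|z-\tilde z\|_1+\|z\|_p\,D_a(\mathbb F,\mathbb G)^{1-1/p}\Big) \tag{8}
$$

*for all filtrations $\mathbb F,\mathbb G$ on a common probability space, all $p\in(1,\infty]$, all $\mathbb F$-adapted $z\in L_p$, and all $\mathbb G$-adapted $\tilde z\in L_1$.*

*Proof* Enlarging a filtration cannot increase the value of (1). By Lemma 2.1, therefore,

$$
\rho(z,\mathbb F\vee\mathbb G)\le\rho(\tilde z,\mathbb G)+C\|z-\tilde z\|_1.
$$

Also $D_a(\mathbb F,\mathbb F\vee\mathbb G)=D_a(\mathbb F,\mathbb G)$. So we may assume $\mathbb F\subseteq\mathbb G$ and $\tilde z=z$. Write $D=D_a(\mathbb F,\mathbb G)$ and fix a chain $X$ for $\mathbb F$.

*Step 1: an anticipative multiplier.* In the spirit of the shadow prices of information [19], we construct a non-adapted multiplier with the same conditional expectations as $\lambda$. For $1\le j<J$, choose $\mathcal F_j$-measurable convex weights with

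$$
X_j=\sum_\sigma\theta_{j,\sigma}\,\sigma(\pi_{j+1}X_j),
$$

where $\sigma$ runs through the extreme sections of Lemma 3.1. Put $T_j=\sum_\sigma\theta_{j,\sigma}T_\sigma$. By (6),

$$
X_j+T_jh\in K_j\qquad\text{whenever }h\in H_j\text{ and }\pi_{j+1}X_j+h\in K_{j+1}. \tag{9}
$$

Define

$$
M_J=X_J,\qquad M_j=X_j+T_j(M_{j+1}-\pi_{j+1}X_j).
$$

Then $|M_j|\le C$ and $\pi_{j+1}M_j=M_{j+1}$, and backward induction gives $\mathbb E[M_j|\mathcal F_j]=X_j$. With $\Delta_t=X_t-\pi_tX_{t-1}\in\operatorname{lin}K_t$, we have

$$
M_{j+1}-\pi_{j+1}X_j=\sum_{t>j}T_{j+1}\cdots T_{t-1}\Delta_t. \tag{10}
$$

*Step 2: approximate feasibility for $\mathbb G$.* Put $Z_0=X_0$ and $Z_j=\mathbb E[M_j|\mathcal G_j]$, so that $\mathbb E[Z_j|\mathcal G_{j-1}]=\pi_jZ_{j-1}$. For $1\le j<J$, let $h_j$ be the conditional expectation of (10) given $\mathcal G_j$. Then

$$
Z_j=X_j+T_jh_j,\qquad\pi_{j+1}X_j+h_j=\mathbb E[Z_{j+1}|\mathcal G_j].
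$$

Consider the summand of (10) with index $t$. If $a(t)<j$, it lies in $N_{j+1,t}\subseteq H_j$, by (7) and (4). If $a(t)\ge j$, we use that the matrices in it are bounded and $\mathcal F_{t-1}$-measurable. Its coordinates therefore belong to $C\,\mathcal I_t(\mathbb F)$. Since $\mathcal G_j\subseteq\mathcal G_{a(t)}$, its conditional expectation given $\mathcal G_j$ has $L_1$ norm at most $CD$. Consequently,

$$
\mathbb E\operatorname{dist}(h_j,H_j)\le CD.
$$

The conditions on $h$ in (9) form a linear system with a fixed matrix, and $h=0$ solves it. Hoffman's bound and (9) give

$$
\operatorname{dist}(Z_j,K_j)\le C\Big(\operatorname{dist}(h_j,H_j)+\operatorname{dist}\big(\mathbb E[Z_{j+1}|\mathcal G_j],K_{j+1}\big)\Big).
$$

Since $Z_J=X_J\in K_J$, Jensen's inequality and backward induction yield $\mathbb E\operatorname{dist}(Z_j,K_j)\le CD$ for all $j$.

*Step 3: exact feasibility.* Set $\tilde X_0=X_0$. Given $\tilde X_{j-1}$, apply Lemma 3.3 with $\mathcal G_{j-1}\subseteq\mathcal G_j$, the metric projection of $Z_j$ onto $K_j$, and $m=\pi_j\tilde X_{j-1}$. Call the result $\tilde X_j$. Then $\tilde X$ is a chain for $\mathbb G$, and forward induction gives $\|\tilde X_j-Z_j\|_1\le CD$.

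Both variables are bounded by $C$. Hence $\|\tilde X_j-Z_j\|_{p'}\le CD^{1-1/p}$ for the conjugate exponent $p'$. Since $z_j$ is $\mathcal F_j$-measurable,

$$
\mathbb E\langle\lambda_j,z_j\rangle=\mathbb E\langle(M_j)_j,z_j\rangle=\mathbb E\langle(Z_j)_j,z_j\rangle.
$$

By Hölder's inequality, the objective values of $X$ and $\tilde X$ in (3) differ by at most $C\|z\|_pD^{1-1/p}$. Taking the supremum over $X$ proves (8). ■

**Remark 1** If $D_a(\mathbb F,\mathbb G)=0$, truncation extends (8), without its last term, to all integrable $z$. This applies when $\mathcal G_j$ and $\mathcal F_J$ are conditionally independent given $\mathcal F_j$ for every $j$, which is the causality condition of [1]. Thus (8) contains the nested distance estimate for (1).

The distance $D_a$ is also dominated by the problem-independent distances of [9]. Let

$$
\delta(\mathcal A,\mathcal B)=\sup_{|y|\le1}\|\mathbb E[y|\mathcal A]-\mathbb E[y|\mathcal B]\|_1.
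$$

This variant of Boylan's metric [7] is at most each of the $L_p$ operator norms used in [9]. We claim that

$$
D_a(\mathbb F,\mathbb G)\le2\sum_{t=1}^J\delta(\mathcal F_{a(t)},\mathcal G_{a(t)}).
$$

Take a finite partition $(B_k)$ in $\mathcal B$ and put $q_k=\mathbb P(B_k|\mathcal A)$. For $y=\sum_k\pm\mathbf 1_{B_k}$ we have $\|y-\mathbb E[y|\mathcal A]\|_1=1-\|\mathbb E[y|\mathcal A]\|_2^2$. Averaging over the signs gives $\sum_k\mathbb E[q_k(1-q_k)]\le\delta(\mathcal A,\mathcal B)$. If $|\eta|\le1$ and $\mathbb E[\eta|\mathcal A]=0$, then

$$
\|\mathbb E[\eta|\mathcal A\vee\sigma((B_k)_k)]\|_1=\sum_k\|\mathbb E[\eta(\mathbf 1_{B_k}-q_k)|\mathcal A]\|_1\le2\sum_k\mathbb E[q_k(1-q_k)].
$$

Refining the partition proves the claim.

## 4. Sharpness of the filtration distance

We call $\mathbb F$ *conditionally atomless* if each $\mathcal F_j$, $j\ge1$, carries a uniform random variable independent of $\mathcal F_{j-1}$. The filtration generated by a process with a joint density is an example.

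Given $E\in\mathcal F_j$, the uniform variable can then be chosen independent of $\mathcal F_{j-1}\vee\sigma(E)$. Indeed, the conditional law of the original variable given this larger $\sigma$-field is absolutely continuous, so we may apply its conditional distribution function.

**Theorem 4.1** *Let $\rho$ satisfy* (A1) *and* (A2), *with deadlines $a$. There is a constant $C>0$ such that*

$$
C^{-1}D_a(\mathbb F,\mathbb G)\le V_\rho(\mathbb F,\mathbb G)\le C\,D_a(\mathbb F,\mathbb G) \tag{11}
$$

*whenever $\mathbb F$ is conditionally atomless and $\mathbb F\subseteq\mathbb G$.*

*Proof* The upper bound is (8) with $p=\infty$. For the lower bound, fix $\varepsilon>V:=V_\rho(\mathbb F,\mathbb G)$.

*Step 1: approximation of chains.* Apply (3) to $-Rz$, divide by $R$, and let $R\to\infty$. Since $g$ is bounded on $K_0$, every multiplier $\lambda$ for $\mathbb F$ satisfies

$$
\sum_i\mathbb E\langle\lambda_i,z_i\rangle\le\sup_{\tilde\lambda}\sum_i\mathbb E\langle\tilde\lambda_i,z_i\rangle+V\|z\|_\infty
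$$

for all bounded $\mathbb F$-adapted $z$. Here $\tilde\lambda$ ranges over the convex set of multipliers for $\mathbb G$. By the Hahn–Banach theorem in $\prod_iL_1(\mathcal F_i;\mathbb R^{d_i})$, some $\tilde\lambda$ satisfies $\sum_i\|\lambda_i-\mathbb E[\tilde\lambda_i|\mathcal F_i]\|_1\le\varepsilon$. Thus for each chain $X$ for $\mathbb F$ there is a chain $\tilde X$ for $\mathbb G$ with

$$
\|X_i-\mathbb E[\tilde X_i|\mathcal F_i]\|_1\le\varepsilon\qquad(i=1,\dots,J).
$$

It follows that, for every face $\Phi$ of $K_i$ and every $E\in\mathcal F_i$,

$$
X_i\in\Phi\ \text{on }E\quad\Longrightarrow\quad\mathbb E[\mathbf 1_E\operatorname{dist}(\tilde X_i,\Phi)]\le C\varepsilon. \tag{12}
$$

To verify this, choose an affine function $\varphi$ that vanishes on $\Phi$ and dominates $\operatorname{dist}(\cdot,\Phi)$ at the vertices of $K_i$, hence on all of $K_i$. Then

$$
\mathbb E[\mathbf 1_E\varphi(\tilde X_i)]=\mathbb E\big[\mathbf 1_E\big(\varphi(\mathbb E[\tilde X_i|\mathcal F_i])-\varphi(X_i)\big)\big]\le C\varepsilon.
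$$

*Step 2: a test chain.* Fix $t$ with $j=a(t)\ge1$, and let $\eta\in\mathcal I_t(\mathbb F)$ take only the values $\pm1$. By (4), there are

- an edge $L=[m-e,m+e]$ of $K_{j+1}$ with $\pi_te\ne0$,
- an inner face $\Phi$ of $K_j$,
- a functional $\ell$ that is constant on $\pi_{j+1}\Phi$ and satisfies $\langle\ell,e\rangle=1$.

Choose $x^*\in\Phi$ with $w^*=\pi_{j+1}x^*\in\operatorname{ri}K_{j+1}$. For a sufficiently large integer $n$, depending only on the data,

$$
x'=\frac{n\pi_j\bar u-x^*}{n-1}\in K_j,\qquad w'=\frac{nw^*-m}{n-1}\in K_{j+1}.
$$

Partition the sample space into $n$ equally likely events of $\mathcal F_j$, independent of $\mathcal F_{j-1}$, and let $A$ be one of them. Take an $\mathcal F_{j+1}$-measurable uniform variable $\upsilon$ independent of $\mathcal F_j$. If $t=j+1$, take it independent of $\mathcal F_j\vee\sigma(\eta)$. Let $B$ be one of the $n$ events $\{k-1<n\upsilon\le k\}$.

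Choose a function $\zeta_0$ of $\upsilon$ with values in the vertices of $K_{j+1}$ and with $\mathbb E[\zeta_0|B^c]=w'$. Put

$$
\zeta=\mathbf 1_B(m+\eta e)+\mathbf 1_{B^c}\zeta_0.
$$

This variable is $\mathcal F_t$-measurable and vertex-valued. We have $\mathbb E[\eta\mathbf 1_B|\mathcal F_j]=0$, by independence if $t=j+1$ and because $B\in\mathcal F_{t-1}$ otherwise. Hence $\mathbb E[\zeta|\mathcal F_j]=w^*$, and the following is a chain for $\mathbb F$:

$$
X_i=\begin{cases}
\pi_i\bar u,&i<j,\\
\mathbf 1_Ax^*+\mathbf 1_{A^c}x',&i=j,\\
\mathbf 1_A\mathbb E[\pi_i\zeta|\mathcal F_i]+\mathbf 1_{A^c}\pi_ix',&i>j.
\end{cases}
$$

*Step 3: the approximating chain is almost determined.* Let $\tilde X$ be given by Step 1, and put $\hat\zeta=\mathbb E[\zeta|\mathcal G_{j+1}]$. We claim that

$$
\|\mathbf 1_A(\tilde X_{j+1}-\hat\zeta)\|_1\le C\varepsilon. \tag{13}
$$

On $A\setminus B$ we have $X_{j+1}=\zeta_0=\hat\zeta$. Applying (12) to each vertex proves the bound on this event.

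On $A\cap B$, both $X_{j+1}$ and $\hat\zeta$ lie in $L$. Since $\pi_te\ne0$, on this event

$$
|\tilde X_{j+1}-\hat\zeta|\le C\big(\operatorname{dist}(\tilde X_{j+1},L)+|\pi_t(\tilde X_{j+1}-\hat\zeta)|\big).
$$

The first term is controlled by (12). For the second, $K_{j+1}\to K_t$ is a bundle by Proposition 3.2. By (B1), $X_t=\pi_t\zeta$ is therefore a vertex of $K_t$ on $A$. So (12) gives $\|\mathbf 1_A(\tilde X_t-\pi_t\zeta)\|_1\le C\varepsilon$. Conditioning on $\mathcal G_{j+1}$ bounds the second term and proves (13).

*Step 4: recovering the innovation.* By (12) for the face $\Phi$,

$$
\|\mathbf 1_A\langle\ell,\pi_{j+1}\tilde X_j-w^*\rangle\|_1\le C\varepsilon.
$$

Since $\pi_{j+1}\tilde X_j=\mathbb E[\tilde X_{j+1}|\mathcal G_j]$, estimate (13) now yields

$$
\|\mathbf 1_A\langle\ell,\mathbb E[\zeta|\mathcal G_j]-w^*\rangle\|_1\le C\varepsilon.
$$

This inequality no longer involves $\tilde X$. It also holds for $-\eta$, with the same $A$, $B$ and $\zeta_0$. Subtracting the two expressions gives $\|\mathbf 1_A\mathbb E[\eta\mathbf 1_B|\mathcal G_j]\|_1\le C\varepsilon$. Summing over the $n^2$ choices of $A$ and $B$, we obtain

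$$
\|\mathbb E[\eta|\mathcal G_j]\|_1\le C\varepsilon. \tag{14}
$$

It remains to remove the restriction $|\eta|=1$. The set $\mathcal I_t(\mathbb F)$ is convex and weak\* compact. Suppose one of its elements satisfies $|\eta|\le1-s$ on an event $E\in\mathcal F_t$ of positive probability, with $s>0$. Take an $\mathcal F_t$-measurable fair sign $\chi$ independent of $\mathcal F_{t-1}\vee\sigma(E)$. Then $\eta\pm s\chi\mathbf 1_E\in\mathcal I_t(\mathbb F)$, so $\eta$ is not extreme.

All extreme points therefore satisfy (14). Its left side is convex and weak\* lower semicontinuous in $\eta$, so the Krein–Milman theorem extends it to $\mathcal I_t(\mathbb F)$. Summing over $t$ and letting $\varepsilon\downarrow V$ completes the proof. ■

**Example 4.2** The assumption on $\mathbb F$ cannot simply be omitted. Take $\rho_4$ with $J=2$ and $\alpha_1>\alpha_2$, so that $a(2)=1$. Let $\mathcal F_1$ be trivial, $\mathcal G_1=\sigma(B)$ and $\mathcal G_2=\mathcal F_2\vee\sigma(B)$. Assume that $\mathbb P(B)=\frac12$ and

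$$
0<\|2\mathbb P(B|\mathcal F_2)-1\|_\infty\le1/\alpha_1-1.
$$

Then $D_a(\mathbb F,\mathbb G)>0$. However, each multiplier $(\frac12,\lambda_2)$ for $\mathbb F$ satisfies $\mathbb E[\lambda_2|\mathcal G_1]\le\gamma_1$. Hence $(\mathbb E[\lambda_2|\mathcal G_1],\lambda_2)$ is a multiplier for $\mathbb G$ with the same objective value, and $V_{\rho_4}(\mathbb F,\mathbb G)=0$.

Call two functionals *informationally equivalent* if their quantities $V_\rho(\mathbb F,\mathbb G)$ bound each other up to constant factors, uniformly over all enlargements of conditionally atomless filtrations.

**Theorem 4.3** *Consider the $J$-period functionals* (1) *satisfying* (A1) *and* (A2).

*(i) Two of them are informationally equivalent if and only if they have the same deadlines. In particular, $a$ does not depend on the representation of $\rho$.*

*(ii) If* (8) *holds with $D_b$ in place of $D_a$, then $b\ge a$.*

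*(iii) For fixed $\alpha$, each of them is informationally equivalent to exactly one $\rho^b$ from Example 2.3 with $b$ non-crossing. The number of classes is $\frac1{J+1}\binom{2J}{J}$.*

*Proof* Let $\mathbb F$ be generated by the coordinates $\omega_1,\dots,\omega_J$ on $[0,1]^J$ with Lebesgue measure. For $1\le j\le t$, let $\mathbb G^{j,t}$ be obtained by adding $\omega_t$ to $\mathcal F_i$ for all $i\ge j$.

For $s\ne t$, the innovations of period $s$ have conditional mean zero given $\mathcal G^{j,t}_{s-1}$. For $s=t$, the innovation $\operatorname{sign}(\omega_t-\frac12)$ is known from date $j$ on. Thus, for every $b$ with $0\le b(s)<s$,

$$
D_b(\mathbb F,\mathbb G^{j,t})>0\quad\Longleftrightarrow\quad j\le b(t).
$$

By Theorem 4.1,

$$
V_\rho(\mathbb F,\mathbb G^{j,t})>0\quad\Longleftrightarrow\quad j\le a(t). \tag{15}
$$

Together with (11), this proves (i) and (ii). The first assertion of (iii) follows from (5) and Example 2.3.

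Let $n_J$ be the number of non-crossing functions, with $n_0=1$. Given such a function, let $k$ be its last zero. Condition (5) forces $a(s)\ge k$ for $s>k$. The part before $k$, and the part after $k$ shifted by $k$, are arbitrary non-crossing functions. Hence $n_J=\sum_{k=1}^Jn_{k-1}n_{J-k}$, which is the Catalan recursion. ■

Relation (15) explains the name: disclosing the randomness of period $t$ can lower the risk exactly when it happens by date $a(t)$. The class $a\equiv0$ has a particularly simple description.

**Corollary 4.4** *Under* (A1) *and* (A2), *the following are equivalent.*

*(a) There is a constant $C$ with $|\rho(z,\mathbb F)-\rho(\tilde z,\mathbb G)|\le C\|z-\tilde z\|_1$ for all filtrations and all integrable processes adapted to them.*

*(b) On $[0,1]^J$ with Lebesgue measure, the map $z\mapsto\rho(z,\mathbb F^z)$ is $L_\infty$-continuous, where $\mathbb F^z$ is the filtration generated by $z$.*

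*(c) All deadlines are zero.*

*(d) Each map $\pi_{j+1}:K_j\to K_{j+1}$, $1\le j<J$, is a bundle.*

*If all $d_j=1$, condition (d) says that there are affine functions $l_j\le r_j$ on $K_{j+1}$ with*

$$
K_j=\{(u_j,w):\ w\in K_{j+1},\ l_j(w)\le u_j\le r_j(w)\}\qquad(1\le j<J). \tag{16}
$$

*Proof* Remark 1 gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is immediate.

Suppose $j=a(t)\ge1$, and take $\mathbb F$ and $\mathbb G=\mathbb G^{j,t}$ as above. By (15) and continuity for fixed filtrations, some simple $\mathbb F$-adapted $z$ has $\rho(z,\mathbb F)>\rho(z,\mathbb G)$. Each $\mathcal F_i$ is generated by a bounded real random variable. Add $\varepsilon$ times this variable to one coordinate of $z_i$. For small $\varepsilon>0$ the resulting process generates $\mathbb F$, because $z$ takes finitely many values. The same construction works for $\mathbb G$. Both families converge uniformly to $z$, but their risks have different limits. Thus (b)$\Rightarrow$(c).

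Proposition 3.2 gives (c)$\Rightarrow$(d). Under (d), property (B1) shows that every inner face of $K_j$ projects onto $K_{j+1}$. Hence $H_j=\operatorname{lin}K_{j+1}$, which gives (c). In the scalar case the fibres are intervals, and (d) says that they are non-empty with affine endpoints. ■

With $l_j<r_j$, recursion (16) is the deformed product construction of the Klee–Minty cubes; see [2]. Here the two endpoints may also coincide.

## 5. Consequences for stability and scenario trees

Under complete recourse and dual feasibility, the deadlines (4) determine the filtration distance of a polyhedral risk measure. Theorem 3.4 bounds the effect of any change of filtration by $D_a$. For enlargements of conditionally atomless filtrations, Theorem 4.1 shows that this bound, taken uniformly over bounded processes, can be improved by at most a constant factor.

For the examples of [9], the answer depends on the risk levels. The influence of information attributed there to $\rho_3$ and $\rho_4$ occurs only for some choices. For levels below $\frac12$, $\rho_3$ is independent of the filtration exactly when $\alpha_1\le\dots\le\alpha_J$, and $\rho_4$ exactly when $\alpha_J$ is a largest level. Both conditions hold for equal levels. At the other extreme, $\rho_5$ has the latest possible deadlines.

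For scenario trees, let $\mathcal T=\{a(1),\dots,a(J)\}\setminus\{0\}$. By Remark 1, $\rho(z,\mathbb F)$ depends on $\mathbb F$ only through the $\sigma$-fields with dates in $\mathcal T$. No date $j=a(t)\ge1$ can be omitted, because $\mathbb G^{j,t}$ and $\mathbb G^{j+1,t}$ differ only at date $j$ and are distinguished by (15). Each $\mathcal F_i$, $i\ge1$, may therefore be replaced by the $\sigma$-field of the first date in $\mathcal T\cup\{J\}$ that is at least $i$. The value is unchanged, and the resulting tree branches only at the root and directly after the dates in $\mathcal T$.

Theorem 3.4 also applies to a risk-averse linear program whenever its reformulation [9, (4)] has the form (1) and satisfies (A1) and (A2). The lower bound then refers to the worst case over all right-hand sides. Random costs, random technology matrices and merely relatively complete recourse are not covered.

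## References

[1] B. Acciaio, J. Backhoff-Veraguas, and A. Zalashko, *Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization*, Stoch. Proc. Appl. 130 (2020), pp. 2918–2953.

[2] N. Amenta and G.M. Ziegler, *Deformed products and maximal shadows of polytopes*, Contemp. Math. 223 (1999), pp. 57–90.

[3] J. Backhoff-Veraguas, D. Bartl, M. Beiglböck, and M. Eder, *All adapted topologies are equal*, Probab. Theory Relat. Fields 178 (2020), pp. 1125–1172.

[4] M. Beiglböck, S.M. Pesenti, and M. Sylvestre, *Adapted law invariance and time-consistent dynamic risk measures*, arXiv:2607.04392, 2026.

[5] L.J. Billera and B. Sturmfels, *Fiber polytopes*, Ann. Math. 135 (1992), pp. 527–549.

[6] J.M. Borwein and H. Wolkowicz, *Facial reduction for a cone-convex programming problem*, J. Austral. Math. Soc. Ser. A 30 (1981), pp. 369–380.

[7] E.S. Boylan, *Equiconvergence of martingales*, Ann. Math. Statist. 42 (1971), pp. 552–559.

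[8] A. Eichhorn and W. Römisch, *Polyhedral risk measures in stochastic programming*, SIAM J. Optim. 16 (2005), pp. 69–95.

[9] A. Eichhorn and W. Römisch, *Stability of multistage stochastic programs incorporating polyhedral risk measures*, Optimization 57 (2008), pp. 295–318.

[10] A. Federgruen and M. Tzur, *Fast solution and detection of minimal forecast horizons in dynamic programs with a single indicator of the future: Applications to dynamic lot-sizing models*, Manage. Sci. 41 (1995), pp. 874–893.

[11] H. Heitsch, W. Römisch, and C. Strugarek, *Stability of multistage stochastic programs*, SIAM J. Optim. 17 (2006), pp. 511–525.

[12] J.L. Higle and S. Sen, *Multistage stochastic convex programs: Duality and its implications*, Ann. Oper. Res. 142 (2006), pp. 129–146.

[13] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards 49 (1952), pp. 263–265.

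[14] C. Küchler, *On stability of multistage stochastic programs*, SIAM J. Optim. 19 (2008), pp. 952–968.

[15] G.Ch. Pflug and A. Pichler, *A distance for multistage stochastic optimization models*, SIAM J. Optim. 22 (2012), pp. 1–23.

[16] G.Ch. Pflug and A. Pichler, *Approximation of multistage stochastic processes*, arXiv:2611.35763, 2026.

[17] G.Ch. Pflug and W. Römisch, *The role of information in multi-period risk measurement*, preprint.

[18] G.Ch. Pflug and A. Ruszczyński, *Measuring risk for income streams*, Comput. Optim. Appl. 32 (2005), pp. 161–178.

[19] R.T. Rockafellar and R.J.-B. Wets, *Nonanticipativity and $L^1$-martingales in stochastic optimization problems*, Math. Program. Study 6 (1976), pp. 170–187.

[20] Z. Yang, Z. Chen, and H. Xu, *Stability analysis of an integrated multistage stochastic programming and Markov decision process problem*, arXiv:2509.22194, 2025.
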